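# On the least threshold of eventual non-negativity and positivity for powers of matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eventual properties of a linear dynamical system guarantee good behaviour after some time $N$, without saying what $N$ is. Akshay, Chakraborty and Pal studied whether such an $N$ exists for non-negativity and positivity of a weighted sum of matrix powers. For a single rational matrix, existence is now known to be decidable in polynomial time. We ask how far these results can be improved towards finding the least $N$.

Our main result is that, for a single matrix of any fixed dimension $k\ge 6$, the least $N$ is NP-hard to approximate within any constant factor below $2$. This holds even for eventually positive integer matrices with distinct eigenvalues. In particular, deciding whether $A^n\ge0$ for all $n\ge N$, with $N$ in binary, is coNP-hard; the complexity of this problem was recently left open by D'Costa. Our second result shows that the constant $2$ is tight: in every fixed dimension, a randomised polynomial-time algorithm achieves the factor $2+\varepsilon$. Our third result is that for sums of powers of four $2\times2$ matrices, with rational weights of either sign, even an exponential approximation factor is NP-hard to achieve.

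## 1 Introduction

Safety and stability questions about linear dynamical systems often come down to the signs of the entries of matrix powers. Typically one tolerates an initial transient and requires the right signs afterwards. Much is known about deciding whether the transient ends. This paper is about finding out when it ends.

Let $\mathfrak A=\{(w_1,A_1),\dots,(w_m,A_m)\}$ consist of rational weights and rational $k\times k$ matrices. Akshay, Chakraborty and Pal [1] call $\mathfrak A$ *eventually non-negative* (resp. *positive*) if there is an $N$ such that $\sum_i w_iA_i^n$ is entrywise non-negative (resp. positive) for all $n\ge N$. For $m\ge2$ they show that deciding this is as hard as ultimate positivity of linear recurrences. They also give decision procedures for diagonalizable matrices, which take polynomial time for a fixed number of simple matrices of fixed dimension.

For a single matrix, eventual positivity is decidable in polynomial time by a criterion of Noutsos [12]. Eventual non-negativity was shown decidable by D'Costa, Ouaknine and Worrell [7], and then decidable in polynomial time by D'Costa [6]. The last algorithm also certifies a valid $N$ with polynomially many bits.

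This leads to the problem we study. ***Given an eventually non-negative (resp. positive) $\mathfrak A$, compute or approximate the least valid $N\ge1$.*** We call this number the *threshold*, and denote it by $\nu(\mathfrak A)$ (resp. $\nu^+(\mathfrak A)$). For $\mathfrak A=\{(1,A)\}$ we write $\nu(A)$ and $\nu^+(A)$. An *$r$-approximation* of a threshold $\nu$ is an integer $N$ with $\nu\le N\le r\nu$. D'Costa [6, Sect. 8] leaves open the complexity of computing $\nu(A)$, and that of deciding $\nu(A)\le N$ for $N$ given in binary.

One might expect these problems to be easy for a small matrix with distinct eigenvalues, one of which strictly dominates. We show that they are hard even then. Our contributions are as follows.

1. For every fixed $k\ge6$ and $\varepsilon>0$, it is NP-hard to compute a $(2-\varepsilon)$-approximation of $\nu(A)$ or $\nu^+(A)$, even if $A$ is a simple, eventually positive, integer $k\times k$ matrix. Deciding $\nu(A)\le N$ is coNP-hard for the same matrices (Theorem 1).
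2. For every fixed $k$, a $(2+\varepsilon)$-approximation of the threshold of a single matrix can be computed in randomised polynomial time (Theorem 2). So for each $k\ge6$, the infimum of the factors achievable in randomised polynomial time is exactly $2$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.
3. For four simple $2\times2$ matrices with weights of either sign, it is NP-hard to distinguish threshold $1$ from a threshold exponential in the input size (Theorem 3). Along the way we obtain coNP-hardness of non-negativity of all terms for simple recurrences of order six.

### 1.1 What the bounds mean for applications

In the multi-modal systems of [1], the threshold is the time from which the expected state is non-negative for every non-negative initial state. A requirement with a deadline, such as "safe from step $N$ onwards", asks whether $\nu\le N$. By Theorem 1, adding a deadline written in binary turns a polynomial-time question into a coNP-hard one, already for one mode and six state variables. Theorem 2 shows that a slack of just over a factor two restores tractability for one mode in fixed dimension.

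### 1.2 Other related work

Non-negativity of all terms of a linear recurrence is coNP-hard as a consequence of the work of Blondel and Portier [5]. Ouaknine and Worrell [14] show that it is hard for the universal theory of the reals. Both reductions need unbounded order. For simple recurrences of order at most nine, the problem lies in the counting hierarchy [13]. The bounded Skolem problem is in coRP at every fixed order [4]. NP-hardness of another transient quantity, the peak norm of the powers of a stable matrix, is shown in [16].

Hardness for recurrences does not transfer directly to a single matrix, because all entries of the powers must be controlled at once. The reduction in [1] uses a second matrix to mask the unwanted entries, and we borrow that idea in Section 5. For Theorem 1 we use a change of basis instead. Changes of basis that make a state matrix eventually positive were studied by Altafini [3] for a different purpose.

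We reduce from the quadratic congruence problem of Manders and Adleman [11]. Encoding it through the quartic $(x^2-a-by)^2$ is familiar from integer polynomial optimization [8]; our recurrence imitates this quartic using only six characteristic roots. The exponents of non-negative powers are closed under addition, a fact central to [10] and [6]. Our algorithm combines it with the classical pairing argument for gaps of a numerical semigroup.

## 2 Preliminaries

We write $A[i,j]$ for an entry of $A$, and read inequalities between matrices entrywise. A matrix is *simple* if its eigenvalues are distinct. Numbers are written in binary, and the *size* of an input is its bit length.

A *linear recurrence sequence* (LRS) of order $s$ satisfies $u_{n+s}=a_{s-1}u_{n+s-1}+\dots+a_0u_n$ with $a_0\ne0$. It is *simple* if its characteristic roots are distinct. It is *non-degenerate* if no quotient of two distinct characteristic roots is a root of unity.

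We use three results from the literature.

**Fact 1** (Manders and Adleman [11])**.** *The following problem, $\mathsf{QC}$, is NP-complete: given integers $a\ge0$ and $b,c\ge1$, is there an integer $x$ with $0\le x<c$ and $x^2\equiv a\pmod b$?*

**Fact 2** (Schmidt [15])**.** *For every $k$ there is a constant $Z_0\ge1$ such that every non-degenerate LRS of order at most $k$, other than the zero sequence, has at most $Z_0$ zero terms.*

**Fact 3** (D'Costa [6, Remark 15])**.** *For eventually non-negative rational matrices $A$, the number $\log\nu(A)$ is bounded by a polynomial in the size of $A$.*

The lower bounds need only Fact 1. We also record an elementary observation.

**Lemma 1.** *Let $X$ be either $\{n\ge1:A^n\ge0\}$ or $\{n\ge1:A^n>0\}$.*

1. *If $N\ge 1$ and $X$ contains all $n$ with $N\le n<2N$, then it contains all $n\ge N$.*
2. *If $F\notin X$ and $1\le n<F$, then $n\notin X$ or $F-n\notin X$.*

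*Proof.* Both claims follow from the closure of $X$ under addition. ∎

## 3 Hardness of approximating the threshold of a single matrix

In this section we prove our main result.

**Theorem 1.** *Fix $k\ge6$ and $0<\varepsilon<1$. From an instance of $\mathsf{QC}$ one can compute, in polynomial time, a simple, eventually positive matrix $A\in\mathbb Z^{k\times k}$ and an integer $N\ge1$ such that:*

1. *if the instance has no solution, then $A^n>0$ for all $n\ge N$;*
2. *if it has a solution, then $A^n[1,1]<0$ for some $n\ge(2-\varepsilon)N$.*

*Consequently, for such matrices, computing a $(2-\varepsilon)$-approximation of $\nu$ or $\nu^+$ is NP-hard, and deciding $\nu(A)\le N$ or $\nu^+(A)\le N$ is coNP-hard.*

The proof has three parts. We first construct a real function $R$ and a complex function $P$, each a sum of two exponentials, such that $R$ touches $|P|$ from above to sixth order at a point where the phase of $P$ is curved. Sampling them gives a recurrence of order six whose negative terms correspond to lattice points on a parabola. Finally, we place this recurrence in one entry of a matrix, delayed almost twice as long as the other entries take to become positive.

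### 3.1 Two functions in close contact

Define $R:\mathbb R\to\mathbb R$ and $P:\mathbb R\to\mathbb C$ by
$$R''=6R'+R,\qquad P''=(5-i)P'+(1+i)P,$$
with $R(0)=P(0)=1$ and $R'(0)=P'(0)=0$. Solving these equations gives
$$R(t)=r_1e^{\alpha t}+r_2e^{\beta t},\qquad P(t)=p_1e^{\sigma_1t}+p_2e^{\sigma_2t}.$$
Here $\alpha=3+\sqrt{10}$ and $\beta=3-\sqrt{10}$, and both $r_1=-\beta/(\alpha-\beta)$ and $r_2=\alpha/(\alpha-\beta)$ are positive.

The discriminant of the equation for $P$ is $28-6i=(q-i\omega)^2$, where $q=\sqrt{14+\sqrt{205}}$ and $\omega=3/q$. Hence $\sigma_{1,2}=\big(5-i\pm(q-i\omega)\big)/2$. We have
$$\beta<\operatorname{Re}\sigma_2<\operatorname{Re}\sigma_1<\alpha. \tag{1}$$
Indeed, (1) follows from $q<2\sqrt{10}-1$. After squaring, this reads $\sqrt{205}+4\sqrt{10}<27$, which holds because $\sqrt{205}<14.32$ and $4\sqrt{10}<12.65$.

**Lemma 2.** *Let $g(t)=1-|P(t)|/R(t)$. As $t\to0$,*
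$$g(t)=\tfrac1{20}t^6+O(|t|^7),\qquad \arg P(t)=\tfrac12t^2+\tfrac23t^3+O(t^4).$$
*Moreover, there is a constant $\kappa>0$ such that $g(t)\ge\kappa\min(1,t^6)$ for all real $t$.*

*Proof.* The differential equations and the Leibniz rule give the following derivatives at $0$.

| order | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| $R$ | 1 | 0 | 1 | 6 | 37 | 228 | 1405 |
| $P$ | 1 | 0 | $1+i$ | $6+4i$ | $34+16i$ | $188+56i$ | $1014+142i$ |
| $R^2$ | 1 | 0 | 2 | 12 | 80 | 576 | 4640 |
| $P\overline P$ | 1 | 0 | 2 | 12 | 80 | 576 | 4568 |

So $D=R^2-|P|^2$ has $D^{(j)}(0)=0$ for $j\le5$, and $D^{(6)}(0)=72$. The first expansion follows from $g=D/(R(R+|P|))$. The second is the imaginary part of
$$\log P(t)=(1+i)t^2/2+(6+4i)t^3/6+O(t^4).$$

Next we show that $D(t)>0$ for $t\ne0$. The function $D$ is a linear combination of the exponentials $e^{\lambda t}$ with
$$\lambda\in\{2\alpha,\ 6,\ 2\beta,\ 5+q,\ 5-q,\ 5+i\omega,\ 5-i\omega\}.$$
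It therefore solves the linear differential equation of order seven with these characteristic roots. By its initial values, its Laplace transform is $72\prod_\lambda(s-\lambda)^{-1}$. Thus on $t\ge0$ it is $72$ times the convolution of the seven exponentials, where $(f_1*f_2)(t)=\int_0^tf_1(s)f_2(t-s)\,ds$.

For real $\lambda>\tau$, the convolution of $e^{\lambda t}$, $e^{(\tau+i\omega)t}$ and $e^{(\tau-i\omega)t}$ is
$$\frac{e^{\lambda t}}{\omega}\int_0^te^{-(\lambda-\tau)s}\sin(\omega s)\,ds.$$
This is positive for $t>0$, since the half-waves of the integrand alternate in sign, start positive and strictly decrease in area. Take $(\lambda,\tau)=(6,5)$. The other four exponentials are positive, so $D(t)>0$ for $t>0$.

The function $D(-t)$ has the same initial values and the negated roots. The same argument with $(\lambda,\tau)=(-2\beta,-5)$ gives $D(-t)>0$ for $t>0$.

So $g$ is continuous and positive away from $0$. By (1), it tends to $1$ as $t\to\pm\infty$. Together with the expansion at $0$, this gives the lower bound. ∎

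### 3.2 From a congruence to a sequence

Let $(a,b,c)$ be an instance of $\mathsf{QC}$, and put $H=a+b+c\ge2$. For an integer $E$, to be chosen large and independent of the instance, set
$$Q=H^E,\qquad \zeta=\sqrt{\frac{4\pi}{bQ}},\qquad z=\frac\zeta Q,\qquad \theta=\frac{2\pi}Q=\frac{b\zeta^2}2,\qquad \eta=\frac{49}{180}\,\zeta^6\Big(c-\frac12\Big)^6.$$
For $E\ge4$ we have $H^{-2E}\le z\le H^{-E}$. For all $n\in\mathbb Z$ define
$$v_n=e^{-\alpha zn}\Big((1-\eta)R(zn)-\operatorname{Re}\big(P(zn)\,e^{-i(\theta n+a\zeta^2/2)}\big)\Big).$$
Expanding $R$ and $P$ gives
$$v_n=d_0+\operatorname{Re}(d_1\lambda_1^n)+\operatorname{Re}(d_2\lambda_2^n)+d_3\mu^n, \tag{2}$$
where $d_0=(1-\eta)r_1$, $d_3=(1-\eta)r_2$, $\mu=e^{(\beta-\alpha)z}$, and
$$d_j=-p_je^{-ia\zeta^2/2},\qquad \lambda_j=e^{(\sigma_j-\alpha)z-i\theta}\qquad(j=1,2).$$
By (1), there are absolute constants $0<\gamma_1<\gamma_2<\gamma_3$ such that
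$$|\lambda_1|=e^{-\gamma_1z},\qquad|\lambda_2|=e^{-\gamma_2z},\qquad\mu=e^{-\gamma_3z}. \tag{3}$$

As $E\to\infty$, the numbers $\eta$, $\theta$ and $z/\theta$ tend to $0$ uniformly in the instance. So for large $E$, all $|d_j|$ are bounded by an absolute constant, $d_0\ge r_1/2$, $d_3\ge r_2/2$, and $|\operatorname{Im}\lambda_j|\ge z$.

**Proposition 1.** *If $E$ exceeds a suitable absolute constant, then:*

1. *$|v_n|\ge z^4$ for all $n\in\mathbb Z$;*
2. *$v_n>0$ whenever $|n|\ge1/z$;*
3. *some $v_n$ is negative if and only if the instance has a solution.*

*Proof.* Write $O^*(Y)$ for a quantity of absolute value at most $H^CY$, where $C$ is an absolute constant independent of $E$. Since $\zeta\le4H^{-E/2}$, any quantity $O^*(\zeta)$ tends to $0$ as $E\to\infty$, uniformly in the instance.

Write $n=Qx+y$ with integers $x,y$ and $-Q/2<y\le Q/2$. Put
$$t=zn=\zeta(x+y/Q),\qquad \ell=by+a-x^2.$$
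Call $n$ a *witness* if $\ell=0$ and $|x|<c$. A witness gives the solution $|x|$, and satisfies $|t|<c\zeta\le1$. Conversely, a solution $x$ gives a witness, because $y=(x^2-a)/b$ satisfies $|y|\le H^2<Q/2$.

Define $f_n$ by $v_n=e^{-\alpha t}R(t)(f_n-\eta)$, and note that $f_n\ge g(t)$. We claim that
$$f_n-\eta\le-\frac{\zeta^6}{500}\ \text{ for witnesses},\qquad f_n-\eta\ge\frac{\zeta^6}{500}\ \text{ otherwise}. \tag{4}$$
This proves the proposition, since $e^{-\alpha t}R(t)\ge r_1$, and for large $E$ we have $z\le\zeta^2$ and $z\le r_1/500$.

Fix an absolute constant $L\ge1$ with $\kappa L^6\ge2$. For large $E$ we have $Lc\zeta\le1$. If $|t|>Lc\zeta$, then $n$ is not a witness, and Lemma 2 gives $f_n\ge2c^6\zeta^6\ge\eta+\zeta^6$. So (4) holds for these $n$.

Now assume $|t|\le Lc\zeta$. Then $x=O^*(1)$, $t=O^*(\zeta)$ and $g(t)\le1/2$. As $\theta Qx$ is a multiple of $2\pi$,
$$f_n=g(t)+(1-g(t))(1-\cos\Delta),\qquad\text{where }\ \Delta=\theta y+\frac{a\zeta^2}2-\arg P(t). \tag{5}$$
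We have $|\Delta|\le\pi+O^*(\zeta^2)\le4$. In this range $1-\cos\Delta\ge\Delta^2/10$, so $f_n\ge\Delta^2/20$.

Since $|y|\le|\ell|+a+x^2$ and $1/Q=O^*(\zeta^2)$, we have $y/Q=O^*((1+|\ell|)\zeta^2)$. Using also $|y/Q|\le1/2$, Lemma 2 gives
$$\begin{aligned}\Delta&=\frac{\zeta^2}2\Big(by+a-(x+y/Q)^2\Big)-\frac23t^3+O^*(\zeta^4)\\&=\frac{\zeta^2}2\,\ell-\frac23t^3+O^*\big((1+|\ell|)\zeta^4\big).\end{aligned}$$
There are two cases.

- Suppose $\ell\ne0$, so that $n$ is not a witness. Then $\Delta=\zeta^2\ell\,(1/2+O^*(\zeta))$, and $|\Delta|\ge\zeta^2/4$ because $\ell$ is an integer. Hence $f_n\ge\zeta^4/320\ge\eta+\zeta^6$.
- Suppose $\ell=0$. Then $t=\zeta x+O^*(\zeta^3)$ and $\Delta=-\frac23\zeta^3x^3+O^*(\zeta^4)$. By (5), Lemma 2 and $\frac1{20}+\frac29=\frac{49}{180}$,
$$\frac{f_n-\eta}{\zeta^6}=\frac{49}{180}\Big(x^6-\big(c-\tfrac12\big)^6\Big)+O^*(\zeta).$$
The bracket is at most $-1/64$ if $|x|<c$, and at least $1/64$ otherwise. Since $49/(180\cdot64)>1/500$, (4) follows for large $E$. ∎

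### 3.3 From the sequence to a matrix

*Proof of Theorem 1.* In this proof, $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

*Step 1: realizing all terms of (2) but the last.* Put
$$\Lambda_j=\begin{bmatrix}\operatorname{Re}\lambda_j&-\operatorname{Im}\lambda_j\\ \operatorname{Im}\lambda_j&\operatorname{Re}\lambda_j\end{bmatrix}\qquad(j=1,2).$$
Let $M_0$ be the block diagonal matrix of size $k-1$ with blocks $1,\Lambda_1,\Lambda_2$, followed by the scalars $e^{-\gamma z}$ for $k-6$ fixed distinct rationals $\gamma\in(\gamma_1,\gamma_2)$. Fix an orthogonal matrix $U$ with algebraic entries whose first column has all entries equal to $1/\sqrt{k-1}$. Define
$$\begin{aligned}M&=UM_0U^{\mathsf T},\\ \mathbf x&=d_3^{-1}\,(d_0,\operatorname{Re}d_1,-\operatorname{Im}d_1,\operatorname{Re}d_2,-\operatorname{Im}d_2,0,\dots,0)\,U^{\mathsf T},\\ \mathbf y&=U\,(1,1,0,1,0,0,\dots,0)^{\mathsf T}.\end{aligned}$$
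By (2),
$$\mu^n+\mathbf xM^n\mathbf y=v_n/d_3\qquad(n\in\mathbb Z). \tag{6}$$
Let $\Pi$ be the square matrix of size $k-1$ with all entries $1/(k-1)$. By (3), for $n\ge0$,
$$\|M^n-\Pi\|=e^{-\gamma_1zn},\qquad\|\mu^nM^{-n}\|=e^{-(\gamma_3-\gamma_2)zn}. \tag{7}$$
The norms of $\mathbf x$ and $\mathbf y$ are bounded by absolute constants. The entries of $\mathbf x\Pi$ equal $d_0/(d_3\sqrt{k-1})=r_1/(r_2\sqrt{k-1})$, and those of $\Pi\mathbf y$ equal $1/\sqrt{k-1}$. These are positive constants.

*Step 2: introducing a delay.* Choose an integer $W$ with $1/z\le W\le2/z$. Let $K$ be a large integer, depending only on $k$ and $\varepsilon$, and put
$$h=K^2W,\qquad N=(K^2+K)W,\qquad \xi=\mu^h\mathbf xM^{-h},\qquad\psi=\mu^hM^{-h}\mathbf y.$$
By (7), the row vector $\xi$ and the column vector $\psi$ tend to $0$ as $K\to\infty$, uniformly in the instance and in $E$. So for large $K$ the following matrices are defined, and multiplying them shows that they are inverse to each other:
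$$S=\begin{bmatrix}1&\xi\\-\psi&I\end{bmatrix},\qquad S^{-1}=\begin{bmatrix}1&-\xi\\ \psi&I\end{bmatrix}\begin{bmatrix}(1+\xi\psi)^{-1}&0\\0&(I+\psi\xi)^{-1}\end{bmatrix}.$$
Let $B=S\operatorname{diag}(\mu,M)S^{-1}$. By (6) we have $\mu^n+\xi M^n\psi=\mu^{2h}v_{n-2h}/d_3$, and therefore
$$B^n=\begin{bmatrix}\mu^{2h}v_{n-2h}/d_3&\mu^h(\mathbf xM^{n-h}-\mu^{n-h}\xi)\\ \mu^h(M^{n-h}\mathbf y-\mu^{n-h}\psi)&M^n+\mu^n\psi\xi\end{bmatrix}\begin{bmatrix}(1+\xi\psi)^{-1}&0\\0&(I+\psi\xi)^{-1}\end{bmatrix}. \tag{8}$$
The off-diagonal blocks are delayed by $h$ steps and the corner entry by $2h$ steps. This is the source of the factor two.

*Step 3: the signs of $B^n$.* Let $n\ge N$, so that $z(n-h)\ge K$. By (7), both $M^{n-h}$ and $M^n$ are within $e^{-\gamma_1K}$ of $\Pi$. Also $0<\mu^n\le\mu^{n-h}\le1$. Hence, as $K\to\infty$:

- the upper right block of $B^n$, divided by $\mu^h$, tends to $\mathbf x\Pi$;
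- the lower left block, divided by $\mu^h$, tends to $\Pi\mathbf y$;
- the lower right block tends to $\Pi$.

The convergence is uniform in the instance, in $E$ and in $n\ge N$. Fix $K$ so large that all these entries are at least half their limits, and so that
$$\tfrac12\le1+\xi\psi\le2,\qquad\|S\|\,\|S^{-1}\|\le2,\qquad 2K^2-1\ge(2-\varepsilon)(K^2+K).$$
Note that $\mu^h\ge e^{-2\gamma_3K^2}$. By (8) and Proposition 1(1), there is a constant $\kappa_1>0$, depending only on $k$ and $K$, with the following property.

> $(*)$ For $n\ge N$, every entry of $B^n$ has absolute value at least $\kappa_1z^4$. The entry $B^n[1,1]$ has the sign of $v_{n-2h}$, and all other entries are positive.

*Step 4: rounding.* Compute a rational matrix $A$ with $\|A-B\|\le z^6$. For fixed $E$ this takes polynomial time. Only $O(\log H)$ bits of precision are needed, and the entries of $\mu^hM_0^{-h}$ are obtained by evaluating the exponential function at explicit arguments with bounded real part and imaginary part of magnitude $H^{O(1)}$.

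The matrix $S^{-1}AS$ is within $2z^6$ of $\operatorname{diag}(\mu,M)$, which has norm $1$. For $n<4N\le8(K^2+K)/z$, it follows that
$$\|A^n-B^n\|\le2\big((1+2z^6)^n-1\big)=O(K^2z^5).$$
Since $z\le2^{-E}$, this is less than $\kappa_1z^4$ once $E$ is large enough in terms of $k$ and $K$. Then $A^n$ and $B^n$ have the same entrywise signs for $N\le n<4N$.

The matrix $\operatorname{diag}(\mu,M)$ is normal. By (3), the choice of $M_0$ and $|\operatorname{Im}\lambda_j|\ge z$, its eigenvalues are at pairwise distance at least a positive constant times $z$. For large $E$, the Gershgorin discs of $S^{-1}AS$, taken in an orthonormal eigenbasis of $\operatorname{diag}(\mu,M)$, are therefore disjoint. So $A$ is simple. We fix an $E$ meeting all these requirements.

*Step 5: correctness.* If $n\ge2N$, then $n-2h\ge W\ge1/z$, so $v_{n-2h}>0$. By $(*)$, $A^n>0$ for $2N\le n<4N$. By Lemma 1(1), $A$ is eventually positive.

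If the instance has no solution, all terms of $v$ are positive. Then $A^n>0$ for $N\le n<2N$, and hence for all $n\ge N$.

If it has a solution, then $v_j<0$ for some $j$ with $|j|<W$. The exponent $n=2h+j$ satisfies
$$N\le(2-\varepsilon)N\le(2K^2-1)W<n<2N,$$
so $A^n[1,1]<0$.

Multiplying $A$ by a common denominator makes it an integer matrix, and preserves simplicity and all signs. Finally, $\nu(A)\le\nu^+(A)\le N$ when there is no solution, and $\nu^+(A)\ge\nu(A)>(2-\varepsilon)N$ when there is one. The hardness statements follow from Fact 1. ∎

## 4 Upper bounds on the approximation factor

We now show that the constant $2$ in Theorem 1 cannot be increased, unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Theorem 2.** *Fix $k$. Given an eventually non-negative $A\in\mathbb Q^{k\times k}$ and a rational $0<\varepsilon\le1$, a randomised algorithm outputs a $(2+\varepsilon)$-approximation of $\nu(A)$ with probability at least $2/3$. It runs in time polynomial in the input size and $1/\varepsilon$. The same holds for $\nu^+(A)$ when $A$ is eventually positive.*

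By Lemma 1(2), one late power with a negative entry forces many such powers at about half its exponent, and sampling will hit one of them. The difficulty is to recognize it, because $A^n$ has exponentially many bits. Computing the sign of one entry in polynomial time is a problem in its own right, even in small dimension [9]. We show that it can be done for most exponents, which is enough.

**Lemma 3.** *For every $k$ there is a constant $Z\ge1$ with the following property. For every fixed $T$, there is a polynomial-time algorithm that takes $A\in\mathbb Q^{k\times k}$, a position $(i,j)$ and an integer $n\ge k$ in binary, and returns either the sign of $A^n[i,j]$ or "unknown". For given $A,i,j$, it returns "unknown" for at most $Z$ of any $T$ consecutive values of $n$.*

*Proof.* In this proof, matrices carry the Frobenius norm. The letter $\Gamma$ denotes various bounds of the form $2^{\mathrm{poly}}$, where the polynomial is in the size of $A$ and depends only on $k$ and $T$.

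Let $L$ be a common multiple of the orders of all roots of unity of degree at most $k^2$. Write $n=Lm+r$ with $k\le r<k+L$, and put $u_m=A^{Lm+r}[i,j]$. A quotient of two non-zero eigenvalues of $A$ has degree at most $k^2$. So if it is a root of unity, its $L$-th power is $1$. The eigenvalue $0$ contributes nothing, as $r\ge k$.

Hence $u$ is either identically zero, which its first $k$ terms reveal, or a non-degenerate LRS of minimal order $s\le k$. In the first case we return the sign $0$. In the second, we will answer "unknown" for at most $Z_0$ of any $T$ consecutive values of $m$, with $Z_0$ as in Fact 2. The lemma then holds with $Z=LZ_0$.

Compute the minimal recurrence of $u$ from its first $2k$ terms. Let $C$ be its invertible companion matrix, so that the vectors $\mathbf u_m=(u_m,\dots,u_{m+s-1})^{\mathsf T}$ satisfy $\mathbf u_{m+1}=C\mathbf u_m$.

*Most terms are not small.* By minimality, the matrix $[\mathbf u_0,\dots,\mathbf u_{s-1}]$ is invertible. Multiplying it on the left by $C^m$ gives $[\mathbf u_m,C\mathbf u_m,\dots,C^{s-1}\mathbf u_m]$. Therefore $\|C^m\|\le\Gamma\|\mathbf u_m\|$.

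Let $J\subseteq\{0,\dots,T-1\}$ have $Z_0+1$ elements. The rational matrix with rows $\mathbf e_1^{\mathsf T}C^l$, for $l\in J$, has trivial kernel. Otherwise, a non-zero vector in the kernel would give the initial values of a non-degenerate LRS with more than $Z_0$ zeros. By Cramer's rule,
$$\|\mathbf u_m\|\le\Gamma\max_{l\in J}|u_{m+l}|.$$
We also have $\|C^{m+l}\|\le\Gamma\|C^m\|$ for $l<T$, and $\|\mathbf u_0\|\le\Gamma$. As $J$ was arbitrary, there is a positive integer $p$, given by a fixed polynomial in the size of $A$, such that
$$|u_m|\ge2^{-p}\|C^m\|\,\|\mathbf u_0\| \tag{9}$$
holds for all but at most $Z_0$ of any $T$ consecutive values of $m$.

*Powers can be computed with small relative error.* The spectral radius $\rho$ of $C$ satisfies $\rho\ge|\det C|^{1/s}\ge1/\Gamma$. Write the Schur form of $C$ as a diagonal matrix plus a strictly triangular one, and expand its powers. Products with $s$ or more strictly triangular factors vanish. So for $0\le l\le m$,
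$$\rho^l\le\|C^l\|\le G\rho^l,\qquad\text{where }\ G=s^2\big(1+m\|C\|/\rho\big)^s.$$
In particular, $\|C^l\|\,\|C^{l'}\|\le G^2\|C^{l+l'}\|$ whenever $l+l'\le m$. Note that $\log G$ is polynomial in the input size.

Compute $C^m$ by repeated squaring in floating point. Each intermediate result is stored as a matrix of $t$-bit integers times a power of two, whose exponent is written in binary. If two factors have relative error at most $\delta\le1$ in norm, their product has relative error at most $3G^2\delta$. Rounding the product changes it by a relative amount $O(2^{-t})$. There are $O(\log (m+2))$ multiplications, so a polynomially large $t$ yields a matrix $Y$ with
$$\|Y-C^m\|\le2^{-p-3}\|C^m\|.$$

*The test.* Let $\tilde u=\mathbf e_1^{\mathsf T}Y\mathbf u_0$. Return the sign of $\tilde u$ if $|\tilde u|\ge2^{-p-1}\|Y\|\,\|\mathbf u_0\|$, and "unknown" otherwise. This comparison is made exactly, by cancelling the power of two in $Y$ and squaring.

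Let $\Theta$ be the right side of (9). Then $|\tilde u-u_m|\le\Theta/8$, and the cut-off in the test lies between $7\Theta/16$ and $9\Theta/16$. So every returned sign is correct, and a sign is returned whenever (9) holds. ∎

*Proof of Theorem 2.* Call $n\ge1$ *bad* if $A^n\not\ge0$. Let $F=\nu(A)-1$, which is the largest bad exponent if there is one. By Fact 3, we can compute a polynomially bounded integer $J$ with $F\le2^J$. Put $T=8k^2Z$ and $\delta=\varepsilon/6$. The algorithm is as follows.

1. Compute $A^n$ exactly for all $n\le T/\delta$.
2. For each $j\le J$, sample $\lceil16/\delta\rceil$ integers independently and uniformly from $[1,2^j]$. For each sample $n\ge k$, apply Lemma 3 to all entries of $A^n$.
3. Let $F'$ be the largest exponent found to be bad, or $0$ if none is found. Output $\lfloor(2+\varepsilon)F'\rfloor+1$.

Since $F'\le F$, the output never exceeds $(2+\varepsilon)\nu(A)$. It is at least $\nu(A)$ provided that $F'\ge F/(2+\varepsilon)$. If $F\le T/\delta$, then $F'=F$ and we are done.

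Otherwise, let $I$ be the set of integers in $[(\frac12-\delta)F,(\frac12+\delta)F]$. Then $|I|\ge\delta F\ge T$, and every element of $I$ is at least $k$ and at least $F/(2+\varepsilon)$. The map $n\mapsto F-n$ permutes $I$, so by Lemma 1(2) at least half of $I$ is bad. The number of $n\in I$ for which some entry is reported "unknown" is at most
$$k^2Z\,\lceil|I|/T\rceil\le|I|/4.$$
So at least $\delta F/4$ elements of $I$ are recognized as bad when sampled. For the $j$ with $F\le2^j<2F$, each sample hits one of them with probability at least $\delta/8$. All samples miss with probability at most $e^{-2}<1/3$.

For $\nu^+$, call $n$ bad if $A^n\not>0$. The same proof applies once we have a bound on $\nu^+(A)$. If $A$ is eventually positive and $n\ge\nu=\nu(A)$, then $A^n$ is a primitive non-negative matrix, and so has no zero row. Wielandt's bound gives $A^{k^2\nu}>0$, and hence $A^nA^{k^2\nu}>0$. Thus $\nu^+(A)\le(k^2+1)\nu(A)$. ∎

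*Remark.* The sign of $A^n[i,j]$ can be found by repeated squaring with an oracle for $\mathsf{PosSLP}$, the problem of deciding whether an integer arithmetic circuit has a positive value [2]. With this oracle, the sampling algorithm gives a $(2+\varepsilon)$-approximation in unbounded dimension too. Moreover, by Lemma 1(1), deciding $\nu(A)\le N$ only requires checking the exponents in $[N,2N)$. So this problem, which is coNP-hard by Theorem 1, lies in $\mathsf{coNP}^{\mathsf{PosSLP}}$.

## 5 Hardness for recurrences and weighted sums

Lemma 1 fails for weighted sums. We show that their thresholds cannot be usefully approximated, even inside a class where eventual positivity is decidable in polynomial time [1, 14].

**Theorem 3.** *There is a constant $c_0>0$ with the following property. From an instance of $\mathsf{QC}$ one can compute, in polynomial time, an eventually positive set $\mathfrak A$ of four simple rational $2\times2$ matrices with rational, possibly negative, weights, such that:*

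1. *if the instance has no solution, then $\nu(\mathfrak A)=\nu^+(\mathfrak A)=1$;*
2. *if it has a solution, then $\nu^+(\mathfrak A)\ge\nu(\mathfrak A)>2^{c_0s}$, where $s$ is the size of $\mathfrak A$.*

*Hence it is NP-hard to approximate either threshold within the factor $2^{c_0s}$.*

We first make the sequence of Section 3.2 rational. Let $E$ be a sufficiently large absolute constant, and let $W$ be an integer with $1/z\le W\le2/z$.

**Proposition 2.** *From an instance of $\mathsf{QC}$ one can compute, in polynomial time, a simple rational LRS $\langle u_n\rangle$ of order six, with strictly dominant root $1$, such that $u_n$ has the sign of $v_{n-2W}$ for all $n\ge0$. In particular, it is coNP-hard to decide whether all terms of such an LRS are non-negative.*

*Proof.* Approximate the numbers
$$\lambda_1,\quad\lambda_2,\quad\mu,\quad d_0,\quad d_1\lambda_1^{-2W},\quad d_2\lambda_2^{-2W},\quad d_3\mu^{-2W}$$
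to within $z^6$ by $\hat\lambda_1,\hat\lambda_2,\hat\mu,\hat d_0,\hat d_1,\hat d_2,\hat d_3$. Use rationals for $\hat\mu,\hat d_0,\hat d_3$ and Gaussian rationals for the others, all with $O(\log(1/z))$ bits. Choose them so that $\operatorname{Re}\hat d_1$ and $\operatorname{Re}\hat d_2$ are non-zero. Put
$$u_n=\hat d_0+\operatorname{Re}(\hat d_1\hat\lambda_1^n)+\operatorname{Re}(\hat d_2\hat\lambda_2^n)+\hat d_3\hat\mu^n.$$
For large $E$, the six roots remain distinct, $\hat\lambda_1$ and $\hat\lambda_2$ are not real, and $\hat\mu,\hat d_0,\hat d_3>0$. All roots other than $1$, before and after rounding, have modulus at most $\rho=e^{-\gamma_1z/2}$. Therefore
$$|\hat\lambda_j^n-\lambda_j^n|\le n\rho^{n-1}z^6\le\frac{z^6}{1-\rho}=O(z^5),$$
and likewise for $\mu$. The coefficients are bounded by absolute constants because $2Wz\le4$. So $|u_n-v_{n-2W}|=O(z^5)$ uniformly in $n\ge0$, which is below $z^4$ for large $E$. Proposition 1 completes the proof. ∎

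*Proof of Theorem 3.* We put $u_n$ in position $(1,1)$ and mask the other three positions. For $j=1,2$, form $\hat\Lambda_j$ from $\hat\lambda_j$ as in Section 3.3, and set
$$w_j=\operatorname{Re}\hat d_j,\qquad s_j=\frac{\operatorname{Im}\hat d_j}{w_j},\qquad A_j=\begin{bmatrix}1&-s_j\\0&1\end{bmatrix}\hat\Lambda_j\begin{bmatrix}1&s_j\\0&1\end{bmatrix}.$$
Then $w_jA_j^n[1,1]=\operatorname{Re}(\hat d_j\hat\lambda_j^n)$, and every entry of $w_jA_j^n$ has absolute value at most $|w_j|(1+|s_j|)^2$.

Let $\tau$ be the least positive integer such that $\hat d_0\tau$ exceeds the sum of these two bounds. Define
$$A_3=\frac1{1+\tau^2}\begin{bmatrix}1&\tau\\ \tau&\tau^2\end{bmatrix},\qquad A_4=\hat\mu A_3,\qquad w_3=(1+\tau^2)\hat d_0,\qquad w_4=(1+\tau^2)\hat d_3.$$
All four matrices are simple. Since $A_3^2=A_3$, for $n\ge1$ we have
$$w_3A_3^n+w_4A_4^n=(\hat d_0+\hat d_3\hat\mu^n)\begin{bmatrix}1&\tau\\ \tau&\tau^2\end{bmatrix}.$$
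So for every $n\ge1$, the $(1,1)$ entry of $\sum_iw_iA_i^n$ is $u_n$, and the other three entries are positive.

By Propositions 1 and 2, $u_n>0$ outside the range $W<n<3W$, so $\mathfrak A$ is eventually positive. If the instance has no solution, all $u_n$ are positive and both thresholds equal $1$. Otherwise $\nu(\mathfrak A)>W\ge1/z$. The size of $\mathfrak A$ is $O(\log(1/z))$, which gives the stated bound. ∎

## 6 Conclusion

The polynomial-time tests for eventual non-negativity and positivity cannot be improved to return the least threshold, unless $\mathsf P=\mathsf{NP}$. For one matrix of fixed dimension at least six, every constant approximation factor above two is achievable in randomised polynomial time, and every constant factor below two is NP-hard. For sums with signed weights, an exponential factor is NP-hard already in dimension two.

Several questions remain. Our construction uses six eigenvalues, and we do not know whether the threshold of a single matrix is hard in smaller dimension. We also do not know whether the algorithm of Theorem 2 can be derandomised, or extended to unbounded dimension without an oracle. Finally, the exact complexity of deciding $\nu(A)\le N$ lies between coNP-hardness and membership in $\mathsf{coNP}^{\mathsf{PosSLP}}$.
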